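# A Fourth-Root Limit on Improving Error Bounds for Unsupported Linear Queries at Small Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how tight private per-query error bounds for unsupported linear queries can be. Two simple mechanisms are available: report the largest error for every query, in the spirit of SMEB, or measure the queries again. For every workload of $m$ queries, we show that no zCDP mechanism has additive slack smaller than the better of the two by more than a factor $O(\log^{1/4} m)$, even if it may overstate each error by a constant factor. This holds at sufficiently small privacy budgets, for databases of unrestricted size, when the measured queries support the total count and the largest error allowed exceeds the noise of a single measurement. We also construct workloads on which a third mechanism gains a factor $\Omega((\log m/\log\log m)^{1/4})$, so the exponent is exact.

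## 1 Introduction

A private query release mechanism often measures one workload and reconstructs answers to another. If a target query is not a linear combination of the measured queries, its reconstructed answer has a bias that depends on the data. The SMEB mechanism of Mullins, Miklau, and Sheldon [1], which builds on AIM [2], spends additional budget to bound this error. It estimates the largest error among a set of candidate queries and charges each target query a fixed multiple of the estimate.

Such a bound is cheap, but one badly answered query inflates the bounds of the others. Measuring the workload again avoids this problem at the full cost of answering it. We ask how much can be gained between these extremes when no query has bias above a given level $B$.

Existing lower bounds do not answer this question. Patwa et al. [3] check one query at a time. Takahashi and Hiraoka [4] bound the cost of many threshold certificates for a worst-case workload under pure differential privacy. For answering queries, Gaussian mechanisms are nearly optimal for every workload on large databases [5] and among unbiased mechanisms [6], and tight rates are known for prefix sums [7]. Those results require accuracy or unbiasedness on all databases. Here a mechanism reports only approximate magnitudes, may reuse earlier measurements, and must be tight only where the reconstruction is already fairly good.

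**Contributions.** Let $\Gamma$ be the standard error obtained by spending the budget on an optimal new Gaussian measurement. Suppose that the measured workload supports the total count and that database size is unrestricted. For every target workload, we prove that bounds which are tight up to a constant factor need additive slack
$$\Omega\Big(\min\Big\{B,\ \frac{\sqrt{B\Gamma}}{\log^{1/4} m},\ \Gamma\Big\}\Big),$$
less a rounding term that is negligible at small budgets. The outer terms correspond to the two simple mechanisms. We give workloads and a mechanism attaining the middle term up to $O((\log\log m)^{1/4})$. For binary $k$-way marginals reconstructed from $(k-1)$-way marginals, we prove the stronger bound without the middle term.

## 2 Preliminaries

A database is a vector of counts $x\in\mathbb Z_{\ge0}^n$, and a workload is a matrix whose rows are linear queries. A workload *supports* the queries in its row space. The total count is the all-ones query $\mathbf 1$. We write $c,C$ for positive universal constants whose values may change between occurrences.

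### 2.1 Differential Privacy

Two databases are neighbors if one is obtained by adding a record to the other.

**Definition 1** (zCDP; [8]). A mechanism $\mathcal A$ satisfies $\rho$-zCDP if $D_\alpha(\mathcal A(x)\|\mathcal A(x'))\le\alpha\rho$ for all neighbors $x,x'$ and all $\alpha>1$, where $D_\alpha$ is the Rényi divergence.

**Proposition 1** (Gaussian mechanism and composition; [8]). *Adding $\mathcal N(0,\frac{s^2}{2\rho}I)$ to a function of $L_2$ sensitivity at most $s$ satisfies $\rho$-zCDP. Budgets add under composition and are preserved by postprocessing.*

### 2.2 Error Bounds for Private Query Release

We use the setting of [1]. A workload $M$ has been measured, and after rescaling it we may write $\tilde y=Mx+\mathcal N(0,I)$. This measurement costs $\rho_0=\frac12\max_j(M^TM)_{jj}$. The target workload $Q$, with rows $q_1,\dots,q_m$, is answered by $QM^+\tilde y$, as in the Matrix Mechanism [9].

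Let $r_1,\dots,r_m$ be the rows of $R=Q(I-M^+M)$. We assume that some query is unsupported, so $R\neq0$. The bias of answer $i$ has magnitude $|r_i^Tx|$, and we write
$$\|x\|_R=\max_i|r_i^Tx|,\qquad \ell=\log(3m).$$
The expected absolute error of answer $i$ lies between $|r_i^Tx|$ and $|r_i^Tx|+\|q_i^TM^+\|_2$. The last term is public, so we study bounds on the bias.

**Definition 2** (Slack). A *bounding mechanism* maps $(x,\tilde y)$ to $\beta\in\mathbb R^m$ and satisfies $\rho$-zCDP in $x$ for each fixed $\tilde y$. It has *slack $t\ge0$ with factor $K\ge1$ at level $B>0$* if, for every $x$ with $\|x\|_R\le B$ and every $i$,
$$|r_i^Tx|\le\beta_i\le K|r_i^Tx|+t \tag{1}$$
with probability at least $0.9$ over $\tilde y$ and the mechanism.

The guarantee in [1] holds in expectation, which alone is too weak for our question. To see this, let $\Delta=\max_{ij}|R_{ij}|$ and measure the bias of one uniformly random query. Report $m$ times the absolute result for that query and zero for the rest. Each bound then exceeds the bias by between $0$ and $\Delta/\sqrt{2\rho}$ in expectation, although nearly all the bounds are zero.

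Call $S\succeq0$ *admissible* if $S_{jj}\le2\rho$ for all $j$. Measuring $S^{1/2}x+\mathcal N(0,I)$ then satisfies $\rho$-zCDP. Combining this measurement with $\tilde y$ by least squares gives the benchmark
$$\Gamma^2=\inf_S\max_i\ r_i^T(M^TM+S)^{-1}r_i,$$
where $S$ ranges over the admissible matrices for which the inverse exists.

**Proposition 2** (Two simple mechanisms). *With factor $1$, slack $B+4\Delta/\sqrt{2\rho}$ and slack $5\Gamma$ are each achievable at every level $B$.*

*Proof.* For the first, let $s=\Delta/\sqrt{2\rho}$ and report the single value $\|x\|_R+\mathcal N(0,s^2)+2s$ for all queries. For the second, estimate each $r_i^Tx$ with standard error at most $s=5\Gamma/4$ and report the absolute estimate plus $2s$. In both cases the noise has magnitude at most $2s$ with probability above $0.95$. □

The first mechanism is an idealized SMEB whose candidates are the target queries. The second is an optimized version of the baseline in [1].

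## 3 A Lower Bound for Every Workload

Since counts are integers, our bound has a rounding term. Its size is governed by
$$\xi=(\rho+\rho_0)^{1/2}\rho^{-1/4}.$$
If the bounds receive a fixed share of the total budget, as in [1], then $\xi=O(\rho^{1/4})$. The proofs for this section and the next are in Appendix A.

**Theorem 1.** *Let $M$ support the total count, and let $Q$ be any workload with $R\ne0$. Every $\rho$-zCDP bounding mechanism with slack $t$ and factor $K$ at level $B$ satisfies*
$$t+CK\xi\sqrt\ell\,\Gamma\ \ge\ \frac{c}{K^2}\min\Big\{B,\ \frac{\sqrt{B\Gamma}}{\ell^{1/4}},\ \Gamma\Big\}$$
*and*
$$t+CK\xi\sqrt\ell\,\Gamma\ \ge\ c\min\Big\{\frac{B}{\sqrt\ell},\ \Gamma\Big\}.$$

The mechanism may know $B$, and its bounds need not be valid above that level.

**Corollary 1.** *In the setting of Theorem 1, fix $K$. Suppose that $B\ge\Delta/\sqrt\rho$ and $\xi\le c_K\ell^{-1/2}\min\{B/\Gamma,\ell^{-1/2}\}$, where $c_K>0$ is small enough. Then the smaller slack in Proposition 2 is $O(\ell^{1/4}t)$. It is $O(t)$ if $B\le\Gamma/\sqrt\ell$ or $B\ge\Gamma\sqrt\ell$.*

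For instance, if $\rho_0=O(\rho)$ and $B\ge\Gamma/\sqrt\ell$, the condition on $\xi$ holds once $\rho$ is below a small constant times $\ell^{-4}$. No budget restriction is needed for mechanisms that accept fractional counts.

**Corollary 2.** *In the setting of Theorem 1, suppose that the mechanism and its slack guarantee extend to $x\in\mathbb R_{\ge0}^n$, with Rényi divergences at most $\alpha\rho\|x-x'\|_1^2$. Then both inequalities hold without the rounding term, for all $\rho$ and $\rho_0$.*

The right side of the second inequality does not depend on $K$. For $B\ge\Gamma\sqrt\ell$, bounds with any fixed factor therefore need slack $\Omega(\Gamma)$ at small enough budgets. By contrast, relative error greatly reduces the additive error of nonnegative counts under approximate differential privacy [10].

The proof uses a quantity $\Lambda$, the least Fisher information of a prior supported where $\|x\|_R\le1$, suitably normalized. If $\Lambda$ is small, there is a hard prior at level $B$, and $t\gtrsim\min\{\Gamma,B/\sqrt{\Lambda+1}\}$. On the other hand, a mechanism with $t\ll B$ can be run about $\ell$ times to locate all the biases at once. For fixed $K$, this forces $\Lambda\lesssim1+\ell t^2/\Gamma^2$. Eliminating $\Lambda$ gives the fourth root.

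Several of the tools are classical. Priors of least Fisher information appear in Bickel [11], and our information accounting is that of the van Trees inequality [12]. We also use the IMS localization formula [13] and randomized nearest-plane rounding [14, 15]. Converting zCDP into second-moment bounds on likelihood ratios follows [6].

## 4 Examples

For marginals, including the binary case of the three-way example in [1], a stronger bound holds. Appendix B describes the workloads of this section.

**Proposition 3.** *On $d$ binary attributes, let $Q$ be all $k$-way marginals and let $M$ be a positive multiple of all $(k-1)$-way marginals. Then $\Gamma=2^{-k}\sqrt{\binom dk/(2\rho)}$, and every mechanism as in Theorem 1 satisfies $t+CK\xi\sqrt\ell\,\Gamma\ge c\min\{B,\Gamma\}$.*

Next we show that the middle term of Theorem 1 is needed in general. Fix an integer $k\ge2$ and a number $a\in[k^{-1/2},k^{1/2}]$. Records are points of $\{-1,1\}^d$ with $d=k^2$, and $M$ measures only the total count. Let $\chi_i$ be the query that sums attribute $i$. The workload $Q_{k,a}$ contains $\chi_1,\dots,\chi_d$ and the aggregates
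$$\omega\sum_{i\in T}\chi_i\quad\text{for all } T\subseteq[d] \text{ with } |T|=k,\qquad\text{where }\omega=a^{1/2}k^{-3/4}.$$
The aggregates are cheap to measure because noise averages out. Moreover, if all aggregates have bounded bias, then few of the $\chi_i$ have large bias. Algorithm 1 gives most of the $\chi_i$ a common bound and measures only the excess above it. Separate treatment of a few large errors was used in [16, 17] to reduce the maximum error of query answers.

> **Algorithm 1: Trimmed Error Bound**
>
> **Data:** database $x$, parameters $k,a$, budget $\rho$
> **Result:** bounds $\beta$ for $Q_{k,a}$
>
> 1. Let $b_i=\chi_i^Tx$, let $\theta$ be the $2k$-th largest of the $|b_i|$, and let $w_i=\max\{|b_i|-\theta,0\}$.
> 2. Let $s^2=3/(2\rho)$. **Measure** $\tilde b=b+\mathcal N(0,ds^2I)$, $\tilde\theta=\theta+\mathcal N(0,s^2)$, and $\tilde w=w+\mathcal N(0,16ks^2I)$.
> 3. **Bound** query $\chi_i$ by $\tilde\theta+\tilde w_i+2s\sqrt{1+16k}$.
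> 4. **Bound** aggregate $T$ by $|\omega\sum_{i\in T}\tilde b_i|+2\omega s\sqrt{kd}$.

**Theorem 2.** *For $Q_{k,a}$ and every $\rho>0$, we have $\Gamma=k/\sqrt{2\rho}$ and $\ell=\Theta(k\log k)$. Algorithm 1 satisfies $\rho$-zCDP, and on every database each of its bounds is valid with probability at least $0.95$. At level $B=a\Gamma$, it has factor $1$ and slack*
$$\frac{30\sqrt{B\Gamma}}{k^{1/4}}=O\Big(\sqrt{B\Gamma}\,\Big(\frac{\log\ell}{\ell}\Big)^{1/4}\Big).$$

For $a=1$, this improves on both slacks in Proposition 2 by a factor $\Omega((\ell/\log\ell)^{1/4})$.

## 5 Limitations and Future Work

A factor $(\log\log m)^{1/4}$ remains between Theorems 1 and 2, and we have not optimized the constants or the dependence on $K$. For integer counts, Theorem 1 is informative only when $\xi$ is small. Its hard databases are large perturbed uniform tables, which is why we require the total count to be supported. Sparse databases, such as the one in the experiments of [1], may admit tighter bounds. It also remains to determine the optimal slack of each individual workload when $\Gamma/\sqrt\ell<B<\Gamma\sqrt\ell$.

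## A Proofs

We prove Theorem 1 through five lemmas. The first finds directions in which every admissible measurement is weak on average.

**Lemma 1** (Dual Directions). *There are a number $\gamma\in[\Gamma/\sqrt2,\Gamma]$, a matrix $X\succ0$ with $X_{jj}\le4(\rho+\rho_0)$, and a probability vector $p$ with the following properties. Write $v_i=X^{-1}r_i/\gamma^2$ and $\langle Y\rangle=\sum_ip_iv_i^TYv_i$.*

1. *For all $i$, $r_i^TX^{-1}r_i\le\gamma^2$ and $\|v_i\|_R\le1$. If $p_i>0$, then $r_i^Tv_i=1$.*
2. *Each of $\langle X\rangle$, $\langle M^TM\rangle$, and $\langle S\rangle$ for admissible $S$ is at most $\gamma^{-2}$.*

*Proof.* Let $\mathcal K=\{M^TM+S+2\rho I: S\text{ admissible}\}$, a compact convex set of positive definite matrices. The function $\sum_ip_ir_i^TX^{-1}r_i$ is convex in $X\in\mathcal K$ and linear in $p$. By the minimax theorem, it has a saddle point $(X,p)$. Call its value $\gamma^2$.

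Clearly $\gamma\le\Gamma$. Writing $X=M^TM+S+2\rho I$, we have $X\preceq2(M^TM+S')$ for the admissible matrix $S'=S/2+\rho I$. Hence $\Gamma^2\le2\gamma^2$.

Optimality of $p$ gives $r_i^TX^{-1}r_i\le\gamma^2$, with equality when $p_i>0$. The rest of item 1 follows from Cauchy–Schwarz. For $Y\in\mathcal K$, optimality of $X$ gives $\sum_ip_ir_i^TX^{-1}(Y-X)X^{-1}r_i\le0$. Thus $\langle Y\rangle\le\langle X\rangle=\gamma^{-2}$. Each matrix in item 2 is dominated by a member of $\mathcal K$. □

Let $V$ be the span of $v_1,\dots,v_m$, that is, the range of $X^{-1}R^T$. Then $R$ maps $V$ bijectively onto the range of $R$, so $\|\cdot\|_R$ is a norm on $V$. All balls below are taken in this norm. For $f:V\to\mathbb R$, define
$$|Df|^2=\sum_ip_i(\partial_{v_i}f)^2.$$

An *experiment* is a family of distributions indexed by $z\in V$, in which outcome $y$ has smooth positive probability $P_y(z)$. Its *information* is $\sup_z\sum_y|D\sqrt{P_y}|^2$. Since $\sum_yP_y=1$, cross terms cancel, and for Lipschitz $\varphi$ we have almost everywhere
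$$\sum_y\big|D(\varphi\sqrt{P_y})\big|^2=|D\varphi|^2+\varphi^2\sum_y\big|D\sqrt{P_y}\big|^2. \tag{2}$$
In particular, information is subadditive when experiments are run in sequence at adaptively chosen translates of $z$.

All our experiments have finitely many outcomes except the *Gaussian experiment of scale $\sigma$*, for which sums are integrals. It outputs $y=z+\mathcal N(0,\sigma^2\gamma^{-2}X^{-1})$. By Lemma 1, each $r_i^T(y-z)$ has variance at most $\sigma^2$, and the information is $\gamma^2\langle X\rangle/(4\sigma^2)\le1/(4\sigma^2)$.

Fix a mechanism as in Theorem 1, and set
$$h=4\xi\sqrt\ell\,\Gamma,\qquad t'=t+3Kh,\qquad B'=B/2.$$
If $\xi>1$ or $B<2h$, then $t'\ge\min\{B,\Gamma\}$, and the lower bounds in Theorem 1 and Proposition 3 are immediate. We therefore assume $\xi\le1$ and $B\ge2h$. It follows that $\rho\le1$ and $\rho_0\le\sqrt\rho$.

**Lemma 2** (Smoothing). *There is an experiment with finitely many outcomes $\beta\in\mathbb R^m$ and information at most $C/\Gamma^2$ such that, for every $z\in V$ with $\|z\|_R\le B'$ and every $i$,*
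$$|r_i^Tz|\le\beta_i\le K|r_i^Tz|+t' \tag{3}$$
*with probability at least $0.8$.*

*Proof.* We first describe a random rounding of $w\in\mathbb R^n$ to $u\in\mathbb Z^n$. Let $b_1,\dots,b_n$ be the columns of $X^{1/2}$, and let $b_1^*,\dots,b_n^*$ be their unnormalized Gram–Schmidt vectors. For $j=n,\dots,1$, let $a_j$ be the coefficient of $b_j^*$ in $X^{1/2}w-\sum_{j'>j}u_{j'}b_{j'}$. Round $a_j$ without bias to an adjacent integer $u_j$.

Translating $w$ by an integer vector translates the law of $u$ by the same vector. Moreover,
$$r_i^T(u-w)=\sum_j(u_j-a_j)\,(X^{-1/2}r_i)^Tb_j^*.$$
The terms $u_j-a_j$ are martingale differences, each conditionally confined to an interval of length one. The $b_j^*$ are orthogonal, with $\|b_j^*\|_2^2\le X_{jj}\le4\xi^2\sqrt\rho\le4\xi^2$. By Hoeffding's lemma, $r_i^T(u-w)$ is subgaussian with variance proxy $\xi^2\Gamma^2$.

*The experiment.* Given $z$, draw $G\sim\mathcal N(0,\xi^2X^{-1})$ and round $z+G$ to $u$. For a large integer $N$, draw $\tilde y=M(N\mathbf 1+u)+\mathcal N(0,I)$. Run the mechanism on $\tilde y$ and the coordinatewise positive part of $N\mathbf 1+u$. Clip each output to $[0,B]$, round it up to a multiple of $h$, and add $h$. Each outcome probability is a Gaussian convolution, so it is smooth and either positive everywhere or identically zero. We discard outcomes of the second kind.

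*Accuracy.* Each $r_i^T(u-z)$ has variance proxy $2\xi^2\Gamma^2$, so
$$\Pr[\|u-z\|_R>h]\le2me^{-4\ell}<0.05.$$
The ball of radius $B'$ in $V$ is bounded. We can thus choose $N$ so that, for every $z$ in it, $N\mathbf 1+u\ge0$ with probability at least $0.95$. Since $M$ supports the total count, $R\mathbf 1=0$. When both good events occur, $N\mathbf 1+u$ is therefore a database of level at most $B'+h\le B$, and (1) implies (3). The total failure probability is at most $0.2$.

*Information.* For $Y\succeq0$, let $F(Y)$ have entries $e^{Y_{jj'}}-1-Y_{jj'}$. This matrix is positive semidefinite by the Schur product theorem. Its diagonal is $O(\rho)$ whenever that of $Y$ is at most $4\sqrt\rho$.

Given $u$, let $L_j$ be the likelihood ratio of $(\tilde y,\beta)$ under $u+e_j$ relative to $u$. Factor it as $L_j=A_jA_j'$, where $A_j$ is the ratio for $\tilde y$ alone. Privacy at order $\alpha=2$ gives $\mathbb E[A_j'\mid u,\tilde y]=1$ and $\mathbb E[(A_j'-1)^2\mid u,\tilde y]\le e^{2\rho}-1$. In the decomposition
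$$L_j-1=(A_j-1)+A_j(A_j'-1),$$
the two families of terms are consequently orthogonal. The first has second-moment matrix $M^TM+F(M^TM)$. The second has second moments at most $e^{2\rho_0}(e^{2\rho}-1)=O(\rho)$. Hence the second-moment matrix $H$ of $(L_j-1)_j$ is $M^TM$ plus a positive semidefinite matrix with diagonal $O(\rho)$.

Let $Y=X/\xi^2$, whose diagonal is at most $4\sqrt\rho$, and put
$$W_j=e^{(YG)_j-Y_{jj}/2}-1-(YG)_j.$$
Since $YG\sim\mathcal N(0,Y)$, the second-moment matrix of $(W_j)_j$ is $F(Y)$.

The experiment is defined for all $z\in\mathbb R^n$. We can compute $P_y(z+e_j)-P_y(z)$ by translating either $u$ or $G$, which gives
$$\mathbb E[1_{\beta=y}(L_j-1)]=\mathbb E[1_{\beta=y}((YG)_j+W_j)].$$
Differentiating the Gaussian density gives $\partial_jP_y=\mathbb E[1_{\beta=y}(YG)_j]$. Therefore $\partial_jP_y=\mathbb E[1_{\beta=y}(L_j-1-W_j)]$. By Cauchy–Schwarz, for every $v$,
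$$4\sum_y\big(\partial_v\sqrt{P_y}\big)^2=\sum_y\frac{(\partial_vP_y)^2}{P_y}\le2v^THv+2v^TF(Y)v.$$
Average over $v=v_i$ with weights $p_i$ and apply item 2 of Lemma 1. □

By Hoeffding's inequality, the coordinatewise median of $O(\log(1/\eta))$ independent runs satisfies (3) with probability at least $1-\eta$ for each $i$. We call this *amplification*. Repetition is only a device of the analysis, and each run draws its own $\tilde y$.

Define
$$\Lambda=\inf\Big\{\int_V|D\varphi|^2:\ \varphi\text{ Lipschitz and zero outside the unit ball},\ \int_V\varphi^2=1\Big\}.$$
By translation and scaling, every Lipschitz $\varphi$ vanishing outside a ball of radius $L$ satisfies
$$\int|D\varphi|^2\ge\Lambda L^{-2}\int\varphi^2. \tag{4}$$
Conversely, each such ball carries a Lipschitz $\varphi\ge0$ with $\int\varphi^2=1$ and $\int|D\varphi|^2\le(\Lambda+1)/L^2$.

**Lemma 3** (Hard Prior). *We have $t'\ge c\min\{\Gamma,\ B'/\sqrt{\Lambda+1}\}$.*

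*Proof.* Amplify Lemma 2 to failure probability $\eta=10^{-3}$. The resulting experiment $P$ has information at most $C_1/\Gamma^2$ for a universal $C_1$. Let
$$\sigma=\min\{\Gamma/\sqrt{C_1},\ B'/\sqrt{\Lambda+1}\}.$$
Choose $\varphi\ge0$ on the ball of radius $B'/2$ about zero, with $\int\varphi^2=1$ and $\int|D\varphi|^2\le4/\sigma^2$.

Draw $Z$ with density $\varphi^2$, and let $O$ be the outcome at $Z$ of the Gaussian experiment of scale $\sigma$. Given $O$, draw an independent copy $Z'$ from the posterior, and put $z=Z-Z'$. Conditional on $(O,Z')$, the density of $z$ is a translate of the posterior density. Write it as $g^2$, where $g\ge0$ is Lipschitz and vanishes for $\|z\|_R>B'$. Applying (2) to the Gaussian experiment and then to $P$ gives
$$\mathbb E\int\sum_y\big|D(g\sqrt{P_y})\big|^2\le\frac{4+1/4+1}{\sigma^2}\le\frac6{\sigma^2}.$$
Fix $i$ with $p_i>0$ such that
$$\mathbb E\int\sum_y\big(\partial_{v_i}(g\sqrt{P_y})\big)^2\le6/\sigma^2. \tag{5}$$

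Use coordinates $z=z_0+sv_i$ with $r_i^Tz_0=0$, so that $s=r_i^Tz$, and normalize $dz_0$ so that $dz=dz_0\,ds$. If $\mu_O$ is the posterior density of $r_i^TZ$, the density of $s$ is
$$\mu(s)=\mathbb E\int g(z_0+sv_i)^2\,dz_0=\mathbb E\int\mu_O(a)\mu_O(a+s)\,da.$$
Cauchy–Schwarz gives $\mu(s)\le\mu(0)$. Also $\mathbb Es^2=2\,\mathbb E\operatorname{Var}(r_i^TZ\mid O)\le2\sigma^2$. By Chebyshev's inequality, $\Pr[|s|\le2\sigma]\ge1/2$, and so
$$\mu(0)\ge1/(8\sigma).$$

A compactly supported Lipschitz function on the line satisfies $w(0)^2\le\int|ww'|$. Applying this along $v_i$ and using Cauchy–Schwarz gives, for such functions on $V$,
$$\Big(\mathbb E\int w(z_0)^2\,dz_0\Big)^2\le\Big(\mathbb E\int w^2\Big)\Big(\mathbb E\int(\partial_{v_i}w)^2\Big). \tag{6}$$
The choice $w=g$ shows that $\mu(0)$ is finite.

Now let $f(z)$ be the probability that the amplified $\beta_i$ is at most $t'$, and take $w=g\sqrt f$. This is the Euclidean norm of the vector $(g\sqrt{P_y})_y$ restricted to the outcomes with $\beta_i\le t'$. Thus (5) bounds the last factor of (6). On the support of $g$, (3) gives $f\ge1-\eta$ when $s=0$ and $f\le\eta$ when $|s|>t'$. Hence
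$$(1-\eta)^2\mu(0)^2\le\big(2t'\mu(0)+\eta\big)\frac6{\sigma^2}.$$
Dividing by $\mu(0)^2$ yields $(1-\eta)^2\le96t'/\sigma+384\eta$, so $t'\ge\sigma/160$. □

To bound $\Lambda$ from above, we show that an experiment which locates $z$ must have large information.

**Lemma 4** (Localization). *Suppose that an experiment has information at most $J$. Suppose also that an estimator $\hat z(y)\in V$ satisfies $\|\hat z-z\|_R\le L/4$ with probability at least $1/2$ whenever $\|z\|_R\le L$. Then $\Lambda\le JL^2+41$.*

*Proof.* Choose $\varphi$ on the ball of radius $L$ about zero, with $\int\varphi^2=1$ and $\int|D\varphi|^2\le(\Lambda+1)/L^2$. Put $w_y=\varphi\sqrt{P_y}$.

Let $\theta_y(z)$ be $0$ when $\|z-\hat z(y)\|_R\le L/4$, be $\pi/2$ when this distance is at least $L/2$, and be linear in the distance in between. Since $\|v_i\|_R\le1$, we have $|D\theta_y|\le2\pi/L$. The product rule gives
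$$|D(w_y\cos\theta_y)|^2+|D(w_y\sin\theta_y)|^2=|Dw_y|^2+w_y^2|D\theta_y|^2.$$
Each $w_y\cos\theta_y$ vanishes outside a ball of radius $L/2$. Accuracy of $\hat z$ gives $\sum_y\int w_y^2\cos^2\theta_y\ge1/2$. By (4) and (2),
$$\frac{2\Lambda}{L^2}\le\sum_y\int|D(w_y\cos\theta_y)|^2\le\frac{\Lambda+1}{L^2}+J+\frac{4\pi^2}{L^2}.$$
The claim follows from $1+4\pi^2<41$. □

**Lemma 5** (From Bounds to Answers). *We have $\Lambda+1\le C\ell$. If $64K^2t'\le B'$, then also $\Lambda+1\le C(1+K^5\ell\,t'^2/\Gamma^2)$.*

*Proof.* For the first claim, use the Gaussian experiment of scale $1$, and let $\hat z\in V$ satisfy $R\hat z=Ry$. Its error exceeds $2\sqrt\ell$ with probability at most $2me^{-2\ell}<1/2$. Apply Lemma 4 with $L=8\sqrt\ell$.

For the second claim, let $L=32Kt'$. Choose a grid $\mathcal G\subset[-K,K]$ of size $O(K^2)$ that comes within $1/(16K)$ of every point of the interval. We make $|\mathcal G|+1$ calls to the experiment of Lemma 2, each amplified to failure probability $1/(2m(|\mathcal G|+1))$ per query.

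1. Call it at $z$ to obtain $\beta$. Choose $w\in V$ with $\|w\|_R\le L$ and $\beta_i\le K|r_i^Tw|+t'$ for all $i$.
2. For each $a\in\mathcal G$, call it at $z-aw$ to obtain $\beta^a$. For each $i$, let $a_i$ minimize $\beta_i^a$.
3. Choose $\hat z\in V$ with $|r_i^T\hat z-a_ir_i^Tw|\le L/8$ for all $i$.

If a choice is impossible, use the zero vector. Each call needs $O(\log(3Km))=O(K\ell)$ runs, so the total information is $O(K^3\ell/\Gamma^2)$.

Suppose $\|z\|_R\le L$. Every call is made at a point of norm at most $(K+1)L\le64K^2t'\le B'$. With probability at least $1/2$, all calls therefore satisfy (3) for all $i$. Assume that they do.

Then $z$ itself is a possible choice in step 1, so the chosen $w$ satisfies $|r_i^Tz|\le\beta_i\le K|r_i^Tw|+t'$. For each $i$, some $a\in[-K,K]$ thus has $|r_i^T(z-aw)|\le t'$. At the nearest grid point $a$, (3) gives
$$\beta_i^a\le K\Big(t'+\frac L{16K}\Big)+t'\le\frac L8.$$
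Validity of $\beta_i^{a_i}$ now gives $|r_i^Tz-a_ir_i^Tw|\le L/8$. Hence $z$ is a possible choice in step 3, and $\|\hat z-z\|_R\le L/4$. Lemma 4 completes the proof. □

**Proof of Theorem 1.** The second inequality follows from Lemma 3 and $\Lambda+1\le C\ell$. The first is immediate if $t'>B'/(64K^2)$. Otherwise, Lemmas 3 and 5 give
$$t'\ge c\min\Big\{\Gamma,\ B,\ \frac{B\Gamma}{K^{5/2}\sqrt\ell\,t'}\Big\}.$$
If the last term is the smallest, then $t'\ge cK^{-5/4}\sqrt{B\Gamma}/\ell^{1/4}$. In each case, substituting $t'=t+12K\xi\sqrt\ell\,\Gamma$ gives the claim. □

**Proof of Corollary 1.** The minimum in the first inequality of Theorem 1 is at least $\min\{B,\Gamma/\sqrt\ell\}$. The condition on $\xi$ therefore makes the rounding term at most half of the right side. The same minimum is at least $\min\{B,\Gamma\}/\ell^{1/4}$, and it equals $\min\{B,\Gamma\}$ in the two stated ranges. Since $B\ge\Delta/\sqrt\rho$, Proposition 2 achieves slack $O(\min\{B,\Gamma\})$. □

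**Proof of Corollary 2.** For $s>0$, apply Theorem 1 to the mechanism $(x,\tilde y)\mapsto\mathcal A(sx,\tilde y)/s$ on integer databases, with measured workload $sM$. The matrix $R$ is unchanged, and the parameters $(\rho,\rho_0,B,t,\Gamma,\xi)$ become $(s^2\rho,s^2\rho_0,B/s,t/s,\Gamma/s,\sqrt s\,\xi)$. Multiply both inequalities by $s$ and let $s\to0$. □

**Proof of Proposition 3.** By Appendix B, the rows of $R$ are $\pm2^{-k}\chi_T$ for the $m'=\binom dk$ sets $T$ of size $k$, and $M\chi_T=0$. Lemma 6 gives $\Gamma$.

In Lemma 1, take $p$ uniform and
$$X=M^TM+2\rho I+\frac{2\rho}{m'}\sum_T\chi_T\chi_T^T.$$
The $\chi_T$ are eigenvectors of $X$ with a common eigenvalue, so all $r_i^TX^{-1}r_i$ are equal. By (7) below, $X$ maximizes $\sum_T\chi_T^TY\chi_T$ over $Y\in\mathcal K$. This is the first-order optimality condition for $X$, so $(X,p)$ is a saddle point.

In the coordinates $s_T=2^{-k}\chi_T^Tz$, the unit ball of $V$ is $[-1,1]^{m'}$, and each $\partial_{v_i}$ is a signed coordinate derivative. The function $\varphi=\prod_T\cos(\pi s_T/2)$ on this cube shows that $\Lambda\le\pi^2/4$. Apply Lemma 3. □

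**Proof of Theorem 2.** All queries are orthogonal to $\mathbf 1$, so $R=Q_{k,a}$. Since $\omega\sqrt k\le1$, Lemma 6 gives $\Gamma=k/\sqrt{2\rho}$. Also $m=k^2+\binom{k^2}k$, so $\ell=\Theta(k\log k)$.

Adding a record changes each $b_i$ by one, $\theta$ by at most one, and each $w_i$ by at most two. On every database, $w$ has fewer than $2k$ nonzero entries. The squared sensitivities of $b,\theta,w$ are therefore at most $d$, $1$, and $16k$. Each measurement costs $\rho/3$, which proves privacy.

Observe that $\theta+w_i=\max\{\theta,|b_i|\}$. Each bound adds two standard deviations of its noise. With probability at least $0.95$, it is therefore valid and exceeds the bias by at most four standard deviations, plus $\theta$ in the case of $\chi_i$.

Let $\tau=\sqrt{B\Gamma}/k^{1/4}=\sqrt a\,\Gamma/k^{1/4}$, and suppose $\|x\|_R\le B$. If $\theta>0$, then among the $2k$ entries of $b$ of largest magnitude, some $k$ share a sign. Their aggregate has magnitude at least $\omega k\theta$, so $\theta\le B/(\omega k)=\tau$.

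The standard deviation for $\chi_i$ is $s\sqrt{1+16k}\le\sqrt{51}\,\Gamma/\sqrt k\le\sqrt{51}\,\tau$, where the last step uses $a\ge k^{-1/2}$. For an aggregate it is $\omega s\sqrt{kd}=\sqrt3\,\tau$. The slack is thus at most $(1+4\sqrt{51})\tau<30\tau$. □

## B Workload Descriptions

On the domain $\{-1,1\}^d$, of size $n=2^d$, the parity query $\chi_T$ assigns to each record the product of its attributes in $T$. Parities are orthogonal and have squared norm $n$. The queries $\chi_i$ of Section 4 are the parities of single attributes.

A cell of the marginal on a set $T$ of size $k$ counts the records with specified values on $T$. It equals $2^{-k}\sum_{U\subseteq T}\pm\chi_U$ for suitable signs. The $(k-1)$-way marginals span exactly the parities of fewer than $k$ attributes. After they are measured, the unsupported part of the cell is $\pm2^{-k}\chi_T$.

**Lemma 6** (Parity Workloads). *Let $\mathcal T$ index $m'$ distinct parities, all with $M\chi_T=0$, and let $\lambda>0$. Suppose that $R$ has each $\lambda\chi_T$ as a row, up to sign, and that every row has the form $\lambda\sum_{T\in\mathcal T}u_T\chi_T$ with $\|u\|_2\le1$. Then $\Gamma=\lambda\sqrt{m'/(2\rho)}$.*

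*Proof.* For admissible $S$, orthogonality gives
$$\sum_{T\in\mathcal T}\chi_T^TS\chi_T\le n\operatorname{tr}S\le2\rho n^2. \tag{7}$$
If $Y=M^TM+S$ is invertible, some $T$ therefore has $\chi_T^TY\chi_T\le2\rho n^2/m'$. By Cauchy–Schwarz, $\chi_T^TY^{-1}\chi_T\ge m'/(2\rho)$, which is the lower bound.

For the upper bound, take $S=(1-\varepsilon)\frac{2\rho}{m'}\sum_T\chi_T\chi_T^T+2\varepsilon\rho I$. Each row of $R$ has squared norm at most $\lambda^2n$ and lies in an eigenspace of $M^TM+S$ with eigenvalue at least $2(1-\varepsilon)\rho n/m'$. Let $\varepsilon\to0$. □
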